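# Every figure in the unit cube is a section of one self-similar set — limits of computable classification by fractals

Claude

*Autonomous unpublished manuscript*

**Abstract** Sugiyama, Hirowatari, Tsuiki and Yamamoto based a computable theory of binary classification on self-similar sets whose contractions do not rotate. We study how far this theory extends when orthogonal maps are allowed, while the ratios remain powers of $1/2$ and all coefficients have finite binary expansions. We prove that a compact subset of $\mathbb R^m$ is the intersection of such a self-similar set, in some higher-dimensional space, with a coordinate subspace if and only if it is *effectively closed*. Consequently, for each $m$, a single self-similar set has every compact subset of $[0,1]^m$ among its parallel sections. In every dimension $d\ge64$ we construct a set of this kind whose classifier is not computable, and we show that the enlarged class is learnable in the limit from positive and negative data, but not consistently. For $d\le4$ all classifiers are computable and consistent learning is possible.

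**Keywords** Self-similar set · Effectively closed set · Binary classification · Gold's learning model · Undecidability

## 1 Introduction

A classifier for real-valued data is a subset of Euclidean space, and a computer can handle it only through a finite description. Sugiyama et al (2013) proposed self-similar sets as such descriptions. Their targets are *figures*, that is, nonempty compact sets. An example is a closed dyadic cube, labeled according to whether it meets the target. A hypothesis is a finite set of contractions, each of which maps the unit cube onto a dyadic subcube without rotating it.

They show that hypotheses approximate every figure (their Lemma 3.3), that one can decide whether a cube meets the set generated by a hypothesis (their Lemma 3.4), and that learners from positive and negative data can be made consistent (their Corollary 4.10).

In fractal geometry, the maps that generate a self-similar set may also rotate and reflect. We allow this, keeping ratios that are powers of $1/2$ and coefficients with finite binary expansions. The resulting sets can still be drawn to any precision. Nevertheless their sections turn out to be completely arbitrary, and the last two results above fail.

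We prove the following.

1. The sections of these sets by coordinate subspaces, over all ambient dimensions, are exactly the effectively closed compact sets. The single ratio $1/2$ suffices (Theorem 5.2).
2. For each $m$ there is one such set whose parallel sections include all compact subsets of $[0,1]^m$ (Corollary 5.4).
3. There is such a set in $\mathbb R^{62}$ for which membership of dyadic points is undecidable. For every $d\ge64$ there is one in $[0,1]^d$ whose classifier is not computable (Theorem 6.1). Classifiers are computable when the orthogonal parts generate a finite group, which is automatic for $d\le4$ (Theorem 3.3).
4. The enlarged class is learnable in the limit from informants in every dimension. It is consistently learnable for $d\le4$, but not for $d\ge64$ (Theorem 6.2).

The obstacle is that the inverse of a contracting similarity expands all directions equally. Data kept in the low-order digits of a point soon reach the leading digits and are lost. We store data instead in the *ratio of two parallel vectors*. One vector is rotated until it nearly equals a fixed unit vector, which is then subtracted. Subtracting the digits of the ratio from the other vector reads the data, and leaves both vectors small and in the same ratio. The main work is to force this behavior when the only available constraint is that the orbit stays bounded.

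Section 2 discusses earlier work. Section 3 fixes the setting and treats finite rotation groups. Section 4 builds the memory just described, Section 5 applies it to sections, and Section 6 to classification and learning. Section 7 concludes.

## 2 Related Work

The closest work is that of Dube (1993). He proved that it is undecidable whether the attractor of a planar affine iterated function system (IFS) meets a given segment, and observed that such attractors encode complements of recursively enumerable languages. Jolivet and Kari (2014) proved that nonempty interior is undecidable for graph-directed affine systems. Both use the Post correspondence problem and maps that contract the two axes at different rates. As Jolivet and Kari remark, their multi-tape automata reduce to finite automata when the rates are equal. We use similarities only, and we realize a prescribed compact set exactly.

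Theorem 5.2 is analogous to the realization of effective subshifts within higher-dimensional sofic shifts (Hochman 2009; Durand et al 2012; Aubrun and Sablik 2013). From these works we borrow the plan of letting a slow machine inspect ever longer parts of the input on a hierarchy of scales. Their tilings have spatial directions in which to store data, whereas we must construct the storage.

The connection between rotation-free fractals and finite automata is well known (see Adamczewski and Bell 2011), and Theorem 3.3 is a routine extension included for contrast. Lemma 4.2 is the column reduction used in exact synthesis of quantum circuits (Amy et al 2020). That consistency can restrict learning goes back to Barzdin (1974). On the line, membership in self-similar sets with general rational ratios contains the target discounted-sum problem (Boker et al 2015), about which our results say nothing.

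## 3 Formalization of Hypotheses with Rotations

Let $\mathbb D=\mathbb Z[1/2]$ and $\mathscr I^d=[0,1]^d$. Vectors and matrices over $\mathbb D$ are called *dyadic*. A word $w$ over $\{0,1\}^d$ names, by binary expansion, a closed cube $\rho(w)\subseteq\mathscr I^d$ of side $2^{-|w|}$, and $|w|$ is its *level*. The *classifier* of a figure $K$ is the characteristic function of
$$\mathrm{Pos}(K)=\{w\mid\rho(w)\cap K\ne\emptyset\}.$$

**Definition 3.1 (Binary IFS)** A *binary IFS* on $\mathbb R^d$ is a finite nonempty set $G$ of maps
$$v\mapsto2^{-k}Ov+a,$$
where $k\ge1$ is an integer, $O$ is a dyadic orthogonal matrix, and $a\in\mathbb D^d$. Its self-similar set $\kappa(G)$ is the unique figure $K$ with $K=\bigcup_{\varphi\in G}\varphi(K)$. Its *rotation group* is the group generated by the matrices $O$.

The hypotheses of Sugiyama et al are binary IFSs with trivial rotation group. Conjugating a binary IFS by a dyadic translation, a dyadic orthogonal map, or a scaling by a power of two gives a binary IFS.

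For $K\subseteq\mathbb R^d$ and $\zeta\in\mathbb R^{d-m}$, the *section* $K_\zeta$ is $\{\xi\in\mathbb R^m\mid(\xi,\zeta)\in K\}$. A set is *effectively closed* if its complement is the union of a recursively enumerable (r.e.) family of rational open boxes (see Weihrauch 2000).

**Lemma 3.2 (Basic properties)** *Let $G$ be a binary IFS and $K=\kappa(G)$.*

1. *A point $v_0$ lies in $K$ if and only if there is a bounded sequence $v_0,v_1,\dots$ with $v_{t+1}=\varphi_t^{-1}(v_t)$ and $\varphi_t\in G$.*
2. *From $G$ and $i$ one can compute a finite rational set within Hausdorff distance $2^{-i}$ of $K$. Hence the complement of $\mathrm{Pos}(K)$ is r.e., and $K_\zeta$ is effectively closed for dyadic $\zeta$.*

*Proof* If $v_0\in K$, all $v_t$ can be chosen in $K$. Conversely, $\mathrm{dist}(v_0,K)\le2^{-t}\mathrm{dist}(v_t,K)$, which tends to zero for a bounded sequence.

For part 2, take an integer $R\ge2\max|a|$. Then $K$ lies in the ball of radius $R$ about $0$. The images of $0$ under all compositions of $t$ maps form a set within distance $2^{-t}R$ of $K$. These approximations eventually certify that a given closed rational box, possibly degenerate, misses $K$ whenever it does. □

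**Theorem 3.3 (Finite rotation groups)** *Let $G$ be a binary IFS with finite rotation group, and $K=\kappa(G)$. Then $\mathrm{Pos}(K)$ is accepted by a finite automaton computable from $G$, and no section of $K$ equals $\{0\}\cup\{1/n\mid n\ge1\}$. For $d\le4$, every binary IFS has a finite rotation group.*

*Proof* Let $\Gamma$ be the group, $k_*$ the largest exponent in $G$, and $R$ as above. Choose $r\ge0$ with $2^rOa\in\mathbb Z^d$ for all $O\in\Gamma$ and all translation vectors $a$ of $G$. A *piece* is a triple $(i,O,c)$ with $0\le i<k_*$, $O\in\Gamma$ and $c\in2^{-r}\mathbb Z^d$. It stands for the set $X=2^{-i}OK+c$.

For $s\in\{0,1\}^d$, the set $2X-s$ is the piece $(i-1,O,2c-s)$ if $i\ge1$. If $i=0$, it is the union of the pieces $(k-1,OO',2(c+Oa)-s)$ over the maps $2^{-k}O'v+a$ of $G$. Draw edges labeled $s$ from $X$ to these pieces. Discard all pieces with $|c|>R+d$, since they miss $\mathscr I^d$. A finite graph remains.

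A piece that meets $\mathscr I^d$ has a successor that does. A piece from which a path of length $t$ starts is within distance $O(2^{-t})$ of $\mathscr I^d$. Thus a piece meets $\mathscr I^d$ exactly when an infinite path starts from it, which is decidable.

Call $K\cap\rho(w)$, rescaled to $\mathscr I^d$, the *blow-up* at $w$. By induction it is the trace on $\mathscr I^d$ of the pieces reached from $(0,I,0)$ along $w$. This gives the automaton, and shows that there are finitely many blow-ups.

Now consider a section $K_\zeta\subseteq[0,1]$, where we may assume $\zeta\in\mathscr I^{d-1}$ after an integer translation. Its blow-ups at a given level are sections of blow-ups of $K$ at one common parameter, so their number is bounded independently of the level. But for each odd prime $p$ and all sufficiently high levels, $\{0\}\cup\{1/n\}$ has a blow-up consisting of one point with denominator $p$.

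Finally, a sum of at most four integer squares, not all even, is never divisible by $8$. So for $d\le4$ every dyadic unit vector has entries in $\frac12\mathbb Z$, and there are finitely many dyadic orthogonal matrices. □

## 4 A Memory Made of Similarities

Throughout this section $b\ge8$ is a power of two.

**Definition 4.1 (System)** A *system* of dimension $n$ and base $b$ is a finite directed multigraph with an initial vertex and an initial vector in $\mathbb D^n$. Each edge carries a letter and a map $x\mapsto bO(x-a)$, with $O$ dyadic orthogonal and $a\in\mathbb D^n$. A *run* is an infinite path from the initial vertex. It is *bounded* if its maps, applied in order to the initial vector, give a bounded orbit. The *language* of the system is the set of infinite words carried by bounded runs.

### 4.1 Steering a Register

The *height* $h(x)$ of a dyadic number, vector or matrix is the least integer $h\ge0$ for which $b^hx$ is integral. Only finitely many orthogonal matrices of a given size have a given height, and
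$$x\ne0\quad\Longrightarrow\quad|x|\ge b^{-h(x)}.\tag{1}$$
Let $S$ be the set of unit vectors in $\mathbb D^5$, and let $e=(1,0,0,0,0)$.

**Lemma 4.2 (Turning)** *Let $v,v'\in S$, and let $n,\sigma\ge1$ be integers with $h(v)+h(v')\le n\sigma$. Then $v'=O_n\cdots O_1v$ for some orthogonal matrices $O_i$ of height at most $\sigma$.*

*Proof* Let $j\ge0$ be least such that $2^jv$ is integral. If $j\ge1$, the squared norm of $2^jv$ is divisible by $4$, so exactly four entries are odd. Change signs to make them $1$ modulo $4$. Then apply to them one half of the $4\times4$ Sylvester–Hadamard matrix. All entries become even, so $j$ decreases. If $j=0$, a signed permutation takes $v$ to $e$.

Going from $v$ to $e$ and then to $v'$ therefore uses signed permutations and at most $n\sigma\log_2b$ orthogonal matrices with entries in $\frac12\mathbb Z$. Split the product into $n$ factors, each containing at most $\sigma\log_2b$ of the latter. □

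**Lemma 4.3 (Near misses)** *For each dyadic $\delta\in[0,1]$ there are $g(\delta),p(\delta)\in S$ with*
$$p(\delta)-e=\delta g(\delta),\qquad h(g(\delta))\le h(\delta)+1,\qquad h(p(\delta))\le2h(\delta)+1.$$

*Proof* Put $B=b^{h(\delta)}$. By Lagrange's four-square theorem, $4B^2-(B\delta)^2=a_1^2+\dots+a_4^2$ with integers $a_i$. The vector $g(\delta)=(-B\delta,a_1,\dots,a_4)/(2B)$ is a unit vector with first entry $-\delta/2$. Hence $p(\delta)=e+\delta g(\delta)$ is a unit vector too. The height bounds follow from these formulas. □

A *register* is a block of five coordinates. In one step it undergoes
$$x\mapsto bO(x-\theta e),\qquad\theta\in\{0,1,-1/b\}.$$
It *ticks* if $\theta=1$. In a *free* step, any such $\theta$ and any orthogonal $O$ with $h(O)\le8$ may be chosen.

Each step takes $|x|-b/(b-1)$ to at least $b$ times its previous value. Therefore
$$|x|\le b/(b-1)\le8/7\quad\text{throughout every bounded run.}\tag{2}$$

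**Lemma 4.4 (Writing)** *Let $\mu\in[0,8/7]$ be dyadic and let $\ell>h(\mu)$ be an integer. A register can pass from $0$ to $b^{-\ell}\mu e$ in any prescribed number of free steps that is at least $4\ell$, with its norm never exceeding $1$.*

*Proof* We first show that every $v\in S$ with $h(v)\le6N$ can be reached from $0$ in at most $3N$ steps. For $N=1$, take $\theta=-1/b$ and use Lemma 4.2.

For $N\ge2$ we have $h(p(b^{-N}))\le2N+1\le6\lceil N/2\rceil$. By induction, $p(b^{-N})$ is reached in at most $3\lceil N/2\rceil\le2N$ steps. Take $N$ more steps, ticking only in the first, with matrices that turn $g(b^{-N})$ into $v$. These exist because $(N+1)+6N\le8N$. The register now equals $v$.

Put $\delta=b^{-2\ell}\mu$, so that $h(\delta)\le3\ell-1$. Reach $p(\delta)$ in at most $3\ell$ steps. In $\ell$ more steps, ticking only in the first, turn $g(\delta)$ into $e$. The result is $b^\ell\delta e$, as required. Spare time is spent at $0$ at the beginning. □

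### 4.2 Holding a Word

A *triple* consists of three registers $y,z,u$, operated in one of three modes.

- *Free.* The registers take independent free steps.
- *Turning at speed $\sigma$.* All three use $\theta=0$ and a common matrix of height at most $\sigma$.
- *Window.* For an interval of steps, all matrices are the identity and $\theta\in\{0,1\}$. The register $y$ ticks in the first step only. The first step in which $z$ ticks is the last step of the window. The register $u$ may tick at any step, and its values of $\theta$ *spell* a binary word.

For a binary word $V$ of length $c\ge1$, put $\mu(V)=\sum_{j<c}V(j)b^{-j}<8/7$. The *defects* of a triple with respect to $V$ are
$$z-b^{1-c}y\qquad\text{and}\qquad u-\mu(V)y.$$
The triple *holds* $V$ if both defects vanish.

**Lemma 4.5 (Rigidity)**

1. *A turning step multiplies the norms of both defects by $b$. A complete window that spells $V$ multiplies the defects with respect to $V$ by $b^{|V|}$.*
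2. *In a bounded run, if a triple holds $V$ when a window opens, then the window lasts exactly $|V|$ steps and spells $V$.*

*Proof* The claim about turning is clear. In a window, let $v$ be $z$ or $u$, let $\theta_0,\theta_1,\dots$ be its values of $\theta$, and let subscripts on registers count the steps taken. For every real $\mu$ and $j\ge1$,
$$v_j-\mu y_j=b^j\Big(v_0-\mu y_0+\Big(\mu-\sum_{i<j}\theta_ib^{-i}\Big)e\Big).\tag{3}$$
Taking $j=|V|$ proves part 1.

For part 2, take $\mu=b^{1-|V|}$ if $v=z$, and $\mu=\mu(V)$ if $v=u$. Then $v_0=\mu y_0$, and $\mu$ has base-$b$ digits in $\{0,1\}$. Suppose that step $j$ of the window is the first at which $\theta_j$ differs from the coefficient of $b^{-j}$ in $\mu$. By (3),
$$|v_{j+1}-\mu y_{j+1}|\ge b\Big(1-\frac1{b-1}\Big)>3.$$
But (2) bounds the left side by $8/7+(8/7)^2<3$. Hence $z$ first ticks in step $|V|-1$, and $u$ spells $V$. □

### 4.3 Recording and Replaying

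Put $f_k=2\cdot50^k$. Divide time into the intervals $J_0=[0,f_2)$ and $J_k=[f_{k+1},f_{k+2})$ for $k\ge1$.

Let $W_0,W_1,\dots$ be binary words with $|W_k|=f_k$. Their *transcript* is the infinite word whose letter at time $t=nf_k+r\in J_k$, where $0\le r<f_k$, consists of

- the *frame number* $n<2500$;
- the bit $W_k(r)$;
- if $200\le n<250$, also the bit $W_{k+1}((n-200)f_k+r)$.

Thus $W_k$ is replayed throughout $J_k$, while $W_{k+1}$ is shown once.

**Theorem 4.6 (Memory)** *The set of all transcripts is the language of a system of dimension $60$ and base $b$ whose number of vertices does not depend on $b$.*

*Proof* We use two *banks*, each consisting of two triples numbered $0$ and $1$. This makes twelve registers. A run is divided into stages. In each stage one bank is *old* and the other is *new*, and the roles are exchanged when the stage ends.

The triples of the old bank perform windows alternately and without pause, beginning with triple $0$. While one is in a window, the other turns at speed $8$. These windows are numbered $0,\dots,4999$ in stage $0$, and $100,\dots,4999$ in every later stage. *Slot $j$* consists of windows $50j,\dots,50j+49$. Triple $i$ of the new bank follows Table 1.

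**Table 1** Schedule of new triple $i\in\{0,1\}$.

| Slots | Mode |
|---|---|
| before $7+i$ | free |
| $7+i$ | turning at speed $200$ |
| $8+i$ | one window, coinciding with the slot |
| $9+i,\dots,99$ | turning at speed $8$ |

The letter of a step consists of half the number of the old window, rounded down, the bit being spelled by the old bank, and the bit being spelled by the new bank, if any. In stage $0$ the graph instead chooses the two bits of $W_0$ and reports them in place of the old bank's bits.

A vertex records which bank is old, the window number, whether the window is just opening, and, during stage $0$, the word $W_0$. The permitted steps are the edges, and there are finitely many.

Initially the new bank is zero. The old triples have $z=y$ and $u=0$, so they hold the word $0$. We take $y=p(b^{-2})$ in triple $0$ and $y=b^{-1}p(b^{-2})$ in triple $1$. All initial heights are at most $6$.

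*Every bounded run carries a transcript.* We show by induction that stage $k$ starts at time $\min J_k$, with both old triples holding words of length $50^k$. Assume this for $k$, and put $\ell=50^{k+1}$. By Lemma 4.5 the old triples keep their words and spell them in every window. So slot $j$ occupies $[j\ell,(j+1)\ell)$, and the stage ends at time $100\ell=f_{k+2}$.

Let $V$, of length $\ell$, be the word that new triple $i$ spells in slot $8+i$. Consider its defects with respect to $V$ at the earlier time $t_0=(7+i)\ell\le8\ell$, when its free mode ends.

A step with matrix $O$ raises the height of a register by at most $h(O)$. Before $t_0$, this triple has used speed $200$ for at most $\sum_{j<k}50^{j+1}<\ell/49$ steps. Its registers therefore have height at most
$$6+8\cdot8\ell+200\ell/49\le70\ell,$$
and its defects have height at most $71\ell$.

For the remaining steps of the stage, of which there are at least $92\ell$, the triple only turns and performs the one window that spells $V$. By (1) and Lemma 4.5, a nonzero defect would end the stage with norm at least $b^{92\ell-71\ell}>3$. This contradicts (2). Thus the triple holds $V$ at the end of the stage, and the induction is complete.

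Let $W_{k+1}$ be the concatenation of the two new words. Slots $8$ and $9$ are exactly frames $200,\dots,249$, so the run carries the transcript of $W_0,W_1,\dots$.

*Every transcript is carried by a bounded run.* We let every triple that holds a word spell that word in each window. It then continues to hold the word, and only $y$ has to be steered.

The following *cycle* is used repeatedly. Suppose a triple holds a word of length $\ell$, a window opens with $y=p(b^{-N})$, and its next window is due $N\ge2\ell$ steps after this opening. When the window closes, $y=b^{\ell-N}g(b^{-N})$. Since
$$(N+1)+(4\ell+1)\le8(N-\ell),$$
Lemma 4.2 lets us use the remaining $N-\ell$ turning steps to arrive at either $y=p(b^{-2\ell})$ or $y=e$.

Consider a new triple that is zero at the start of stage $k$. Put $\ell=50^{k+1}$, and let $V$ be its half of $W_{k+1}$. It has at least $5\ell$ free steps. By Lemma 4.4 it can end them with
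$$y=b^{-\ell}e,\qquad z=b^{1-\ell}y,\qquad u=\mu(V)y.$$
In the $\ell$ steps at speed $200$, steer $y$ to $p(b^{-92\ell})$, whose height is at most $184\ell+1\le200\ell$. Its window opens at time $(8+i)\ell$, and its first window as an old triple opens at time $(100+i)\ell$. So we apply the cycle once with $N=92\ell$, and then repeatedly with $N=2\ell$.

For its last window in stage $k+1$, we arrive at $y=e$. This window makes $y$ zero, and hence also $z$ and $u$. The triple is then ready to be new in stage $k+2$.

The two initially old triples use the same cycle with $\ell=1$ and $N=2$, after triple $1$ has turned once with the identity matrix. They are emptied in the same way.

Throughout, $|y|\le1$. The registers $z$ and $u$ are bounded by Lemma 4.4 in free mode, by proportionality while turning, and by (3) in windows. The run is therefore bounded. □

## 5 Sections of Self-Similar Sets

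We may run several systems in parallel by taking the product of their graphs and the direct sum of their maps. We may also let a finite automaton, the *supervisor*, read their letters together with an additional word $s$, and block the run when a check fails. If we keep only the letters of $s$ on the edges, we again have a system.

**Lemma 5.1 (Simulation)** *Let $A$ be a finite alphabet and $P\subseteq A^\omega$. Suppose that some Turing machine, given the infinite input $s$, halts exactly when $s\notin P$. Then $P$ is the language of a system of base $8$.*

*Proof* We may assume that the machine is deterministic and has a single one-way infinite tape, which initially contains $s$, with the head on cell $0$. Write configurations as infinite words over an alphabet $\Delta\supseteq A$ whose size is a power of two, with the state attached to the scanned cell. Let $\gamma_k$ be the configuration after $k$ steps. Its head is on a cell numbered at most $k$, and it agrees with $s$ beyond cell $k$.

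A word $Z_k\in\Delta^{f_{k+2}}$ splits into $2500$ blocks of length $f_k$. Thus $2500\log_2|\Delta|$ parallel copies of the system of Theorem 4.6 present an arbitrary sequence $Z_0,Z_1,\dots$ of such words.

At time $t=nf_k+r\in J_k$, the supervisor sees $n$ and all letters $Z_k(jf_k+r)$ with $j<2500$. If $n=200+i$ with $0\le i<50$, it also sees all letters
$$Z_{k+1}(jf_{k+1}+if_k+r)=Z_{k+1}((50j+i)f_k+r).$$
So for each position below $f_{k+2}$, there is a time at which it sees the letters of both $Z_k$ and $Z_{k+1}$ at that position. The positions below $f_k$ appear from left to right in frame $200$. It can therefore check the following.

(a) $Z_k(t)=s(t)$ for $t\in J_k$, with the initial state attached when $t=0$.

(b) $Z_{k+1}$ and $Z_k$ agree on $[f_k,f_{k+2})$.

(c) On $[0,f_k)$, the word $Z_{k+1}$ results from $Z_k$ by one step of the machine. This check fails if the machine has halted.

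Suppose all checks succeed. By (a), $Z_0$ is a prefix of $\gamma_0$. Assume that $Z_k$ is a prefix of $\gamma_k$. Since $k+1<f_k$, the next step affects only cells below $f_k$. By (b) and (c), $\gamma_{k+1}$ exists and agrees with $Z_{k+1}$ below $f_{k+2}$. By (a), they agree on $J_{k+1}$ as well. Hence the machine never halts.

Conversely, if the machine never halts, the prefixes of the $\gamma_k$ pass all checks. □

**Theorem 5.2 (Characterization of sections)** *For a compact set $C\subseteq\mathbb R^m$, the following are equivalent.*

1. *$C$ is effectively closed.*
2. *For some $d>m$ there is a binary IFS $G$ on $\mathbb R^d$, with all ratios equal to $1/2$, such that $\kappa(G)\cap(\mathbb R^m\times\{0\})=C\times\{0\}$.*
3. *$C=\kappa(G)_\zeta$ for some binary IFS $G$ and some dyadic $\zeta$.*

*Proof* Clearly 2 implies 3, and 3 implies 1 by Lemma 3.2. Assume 1. By conjugation we may suppose that $C\subseteq\mathscr I^m$. Put $A=\{0,\dots,7\}^m$ and
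$$P=\Big\{s\in A^\omega\ \Big|\ \sum_{t\ge0}s(t)8^{-t-1}\in C\Big\}.$$
A word lies outside $P$ exactly when the closed cube named by one of its prefixes lies in one of the boxes enumerating the complement of $C$. So Lemma 5.1 gives a system with language $P$. Let $x_0$ be its initial vector.

Add $m$ coordinates $\xi$, on which an edge with letter $\alpha$ acts by $\xi\mapsto8\xi-\alpha$. Along a run carrying $s$, they stay bounded exactly when their initial value is $\sum s(t)8^{-t-1}$. Thus there is a bounded run from $(\xi,x_0)$ if and only if $\xi\in C$.

Replace each edge, with map $8O(x-a)$, by a path of three edges through new vertices, with maps $2O(x-a)$, $2x$ and $2x$. The graph now has no loops.

It remains to remove the graph. Add a vector $q$ with one coordinate for each vertex, and let $\mathbf e_i$ denote the basis vector of vertex $i$. An edge from $i$ to $j$ acts by
$$q\mapsto2(q-\mathbf e_i)+\mathbf e_j.$$
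Start with $q_0$, the basis vector of the initial vertex, and allow the edge maps to be applied in any order.

As long as the edges form a path from the initial vertex, $q$ marks the current vertex. Suppose an edge from $i$ to $j$ is used when the current vertex is not $i$. Since $j\ne i$, coordinate $i$ becomes $-2$. Every later step takes its value $\lambda$ to at most $2\lambda+1$, so it diverges.

Let $G$ consist of the inverses of the edge maps. By Lemma 3.2, $(\xi,x_0,q_0)\in\kappa(G)$ if and only if $\xi\in C$. A dyadic translation moves $(x_0,q_0)$ to $0$. □

*Example 5.3* The unit circle, the middle-third Cantor set and the Mandelbrot set are effectively closed. Each is therefore exactly a section of a self-similar set of ratio $1/2$. So is $\{0\}\cup\{1/n\}$, for which Theorem 3.3 shows that a binary IFS needs an infinite rotation group.

**Corollary 5.4 (A universal self-similar set)** *For each $m$ there is a binary IFS with all ratios $1/2$ whose self-similar set $U$ has the following properties. Every compact $C\subseteq\mathscr I^m$ equals $U_{(\tau,0,\dots,0)}$ for some $\tau\in[0,1]$. The number $\tau$ can be chosen dyadic if and only if $C$ is effectively closed.*

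*Proof* Let $B_0,B_1,\dots$ list the rational open boxes of $\mathbb R^m$, and let $X_0,X_1,\dots$ be a standard enumeration of the r.e. subsets of $\mathbb N$. For $X\subseteq\mathbb N$ put
$$C_X=\mathscr I^m\setminus\bigcup_{j\in X}B_j,\qquad\tau_X=\sum_{j\in X}4^{-j-1}\le\tfrac13.$$
Every compact subset of $\mathscr I^m$ is some $C_X$, and every effectively closed one is some $C_{X_i}$. Define
$$T=\{\tau_X\mid X\subseteq\mathbb N\}\cup\{1-2^{-i-1}\mid i\in\mathbb N\}\cup\{1\},$$
$$T_j=\{\tau_X\mid j\in X\}\cup\{1-2^{-i-1}\mid j\in X_i\}.$$
The set $T$ is effectively closed, and $T_j$ is the trace on $T$ of an open set that is enumerable uniformly in $j$. Hence
$$E=(\mathscr I^m\times T)\setminus\bigcup_j(B_j\times T_j)$$
is compact and effectively closed. Its section at $\tau_X$ is $C_X$, and its section at $1-2^{-i-1}$ is $C_{X_i}$. Apply Theorem 5.2 to $E$. The "only if" part is Lemma 3.2. □

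In particular, the dimension $d$ in Theorem 5.2 can be chosen to depend only on $m$.

## 6 Classification and Learning

### 6.1 A Noncomputable Classifier

The dimension in Theorem 5.2 is very large, because an entire real input must be stored. For undecidability, one copy of the memory is enough.

**Theorem 6.1**

1. *There is a binary IFS on $\mathbb R^{62}$ such that membership of dyadic points in its self-similar set is undecidable.*
2. *For every $d\ge64$ there is a binary IFS whose self-similar set lies in $\mathscr I^d$ and has a noncomputable classifier.*
3. *For some $d$, the IFS in part 2 can be chosen so that the images of its self-similar set under its maps are pairwise disjoint.*

*Proof* Fix a two-counter machine for which halting from the counter values $(n,0)$ is undecidable (Minsky 1967). Take one system from Theorem 4.6, with a supervisor that reads $s\in\{0,1\}^\omega$. The word $W_k$ stores two counters in unary, one on its even positions and one on its odd positions, with $W_0=00$.

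In frame $200$ the supervisor compares $W_k$ with the first $f_k$ bits of $W_{k+1}$. It requires the other bits of $W_{k+1}$ to be zero. Until a $1$ has occurred in $s$, each comparison must show an increment of the first counter. Afterwards each must show one step of the machine, whose state the supervisor keeps, and halting blocks the run. The new counter values are at most $k+1\le f_k/2$, so they fit.

For $n\ge1$, the word whose only $1$ occurs at time $f_{n+1}$ is thus in the language exactly when the machine does not halt from $(n,0)$.

The number $Q$ of vertices is independent of $b$, so we may choose $b\ge4Q$. Number the vertices $0,\dots,Q-1$, with $0$ initial. Add two coordinates, on which an edge from $i$ to $j$ with letter $\alpha$ acts by
$$\xi\mapsto b\xi-\alpha,\qquad q\mapsto b(q-i)+j.$$
Starting from $q=0$, the first edge that does not continue the path gives $|q|\ge3Q$. After that, $|q|$ at least doubles in every step.

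Let $K\subseteq\mathbb R^{62}$ be the self-similar set of the inverse edge maps, and let $x_0$ be the initial vector of the system. Base-$b$ expansions with digits in $\{0,1\}$ are unique. So by Lemma 3.2, the point $v_n=(b^{-f_{n+1}-1},x_0,0)$ belongs to $K$ exactly when the machine does not halt from $(n,0)$. This proves part 1.

For part 2, append two zero coordinates, on which all maps act by division by $b$. One eighth of the $64\times64$ Sylvester–Hadamard matrix is dyadic and orthogonal, and it has a constant column. Place this column last and conjugate by the matrix. Then shrink by a power of two and translate by $(\frac12,\dots,\frac12)$. Now $K$ and all $v_n$ lie in $(0,1)^{64}$, on the hyperplane where the coordinates sum to $32$.

From $n$ we can compute a dyadic cube whose lowest corner is $v_n$. It meets the hyperplane only at $v_n$, so it meets $K$ exactly when $v_n\in K$. Thus the classifier is not computable. For $d>64$, append further zero coordinates.

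For part 3, let the maps be $\varphi_1,\dots,\varphi_N$. Extend $\varphi_i$ to $\mathbb R^{64}\times\mathbb R^N$ by $\lambda\mapsto\lambda/b+\mathbf e_i/2$ on the second factor. These maps send $\mathscr I^N$ to pairwise disjoint subsets of itself, and the new self-similar set projects onto $K$. A cube meets $K$ exactly when one of the finitely many cubes of the same level above it meets the new set. So the new classifier is not computable either. □

### 6.2 Explanatory and Consistent Learning

We use the criteria of Sugiyama et al, with binary IFSs as hypotheses. An *informant* of $K$ lists all words $w$, each with its label under the classifier of $K$. A learner is a machine that reads examples and outputs an infinite sequence of hypotheses, at its own pace.

It **FigEx-Inf**-*learns* a class if, on every informant of every $K$ in the class, its output is eventually a fixed $G$ with $\kappa(G)=K$. It **FigCons-Inf**-*learns* the class if, in addition, each hypothesis output on such an informant agrees with all examples read before it. Let $\mathscr F_d$ be the class of self-similar sets of binary IFSs that are contained in $\mathscr I^d$.

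**Theorem 6.2** *The class $\mathscr F_d$ is* **FigEx-Inf**-*learnable for every $d$. It is* **FigCons-Inf**-*learnable for $d\le4$, but not for $d\ge64$.*

*Proof* Enumerate the binary IFSs as $G_0,G_1,\dots$. Let $F_{j,i}$ be the approximation of $\kappa(G_j)$ within $2^{-i}$ from Lemma 3.2. Let $Y_i$ be the set of centers of the positive cubes of level $i$.

In round $n$, the learner waits for all examples of level at most $n$. It outputs the first $G_j$ for which $F_{j,i}$ and $Y_i$ have Hausdorff distance at most $(d+1)2^{-i}$ for all $i\le n$. A correct hypothesis always passes this test, and every incorrect one eventually fails it for good. So the learner converges correctly. For $d\le4$, Theorem 3.3 lets it also require agreement with all examples read.

Now let $d\ge64$, let $K$ be given by part 2 of Theorem 6.1, and suppose that $\mathbf M$ learns $\mathscr F_d$ consistently. Fix an informant of $K$, and let $G$ be the hypothesis to which $\mathbf M$ converges on it.

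Every finite part of this informant is also correct for $\kappa(H)$, for some hypothesis $H$ of Sugiyama et al. Indeed, the complement in $\mathscr I^d$ of its negative cubes is relatively open and contains $K$. So each positive cube, and $\mathscr I^d$ itself, has a proper dyadic subcube inside this complement. Let $H$ consist of the rotation-free maps onto these subcubes. Then $\kappa(H)$ lies in their union and meets each of them.

By Theorem 3.3, $\kappa(H)\ne K$. It follows that $\mathbf M$ reads the whole informant, since otherwise it would also converge to $G$ on an informant of such a $\kappa(H)$.

We claim that $w\in\mathrm{Pos}(K)$ if and only if there are a hypothesis $H$ of Sugiyama et al and a finite sequence of examples of $\kappa(H)$ on which $\mathbf M$ reads $(w,1)$ and later outputs $G$. The "only if" part follows from the last two paragraphs. The "if" part follows from consistency, because $\kappa(H)\in\mathscr F_d$ and $\kappa(G)=K$.

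By Theorem 3.3 this condition is r.e. The complement of $\mathrm{Pos}(K)$ is r.e. by Lemma 3.2. Hence the classifier of $K$ is computable, a contradiction. □

## 7 Conclusion

With a finite rotation group, the classifier of a binary IFS is a finite automaton. Without this restriction, the sections at dyadic parameters are exactly the effectively closed compact sets, and one self-similar set has every figure in $[0,1]^m$ as a section. Computability of classifiers and consistent learning extend to all binary IFSs up to dimension $4$, and both fail from dimension $64$ on.

We have not settled dimensions $5$ to $63$, nor tried to minimize the dimension of the universal set. Our undecidability proof for point membership relies on overlapping pieces, and we do not know whether that problem remains undecidable when the pieces are disjoint.
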